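# The Price of Context in Two-Stage Forecasting: Sharp Propagation of Trend Error under Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage forecaster such as Hopformer subtracts a fitted covariate trend and forecasts the residuals from $L$ lags. If the trend has mean squared error $\delta$, the known bound on the excess risk over a $K$-Lipschitz forecaster of the true residuals has order $K\sqrt{L\delta}$. We determine how far this can be improved when the second stage may leave the Lipschitz class. We consider one-step squared loss for a bounded scalar series that, together with its covariates, is stationary with $\beta$-mixing coefficients summing to at most $B$. For $K,B\ge1$, $\delta$ polynomially small in $KB$, and every $L$, the worst-case excess risk has order

$$K\sqrt{\delta\,B\log(1/\delta)\,\log\Big(1+\frac{\min\{L,1/\delta\}}{B\log(1/\delta)}\Big)}.$$

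Thus $\sqrt L$ is correct only up to $L\asymp B\log(1/\delta)$, and the cost saturates at $K\sqrt{B\delta}\log(1/\delta)$. Against a finite benchmark class, a computationally inefficient rule attains this order, plus learning terms, without knowing the law. The lower bound holds for every procedure and sample size. For coefficients of order $i^{-\gamma}$ with $0<\gamma<1$, and $K=1$, the worst case over $L$ is $\delta^{\gamma/(1+\gamma)}$ up to one logarithm.

## 1 Introduction

Pretrained forecasters are often given covariate information by residualization: a regression model explains part of the target, and the forecaster handles the rest. An error in the regression then enters every lag of the forecaster's input. Contexts now contain hundreds of lags, so it matters whether these errors must accumulate.

Zhang et al. (2026) study this question for Hopformer. For a $K$-Lipschitz residual forecaster $f$ with context $L$, their propagation lemma gives, at horizon one,

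$$\sqrt{\mathcal R_E(f)}\le\sqrt{\mathcal R_R(f)}+(1+K\sqrt L)\sqrt\delta. \tag{1}$$

Here $\mathcal R_E$ is the risk on fitted residuals, $\mathcal R_R$ is the risk on oracle residuals, and $\delta$ bounds the trend error. Their end-to-end theorem inherits this term and becomes uninformative once $K^2L\delta\gtrsim1$. That theorem also assumes $\beta$-mixing, but uses it only to decouple training blocks.

We show that mixing also limits propagation, and we find the exact order of the limit. Under summable mixing, a rounded series carries only $O(\log(1/\delta))$ nats across any point in time. A suitable second stage can use this to remove the context length from the propagation term. The benchmark forecaster may depend strongly on remote lags, and the noise need not have a density.

The matching lower bound is our main construction. Its target series is i.i.d., so the target's own history is useless. The oracle residuals differ from the target by at most $\sqrt\delta$, yet a Lipschitz function of them gains at least order $\sqrt\delta$ at each of logarithmically many time scales. Even for one-dependent processes, the worst-case cost with long contexts is therefore $\sqrt\delta\log(1/\delta)$.

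## 2 Related Work

**Two-Stage Learning.** Zhang et al. (2026) is the closest work, and we use its oracle-residual benchmark and chronological design. The effect of a first-stage error on a downstream risk is the subject of orthogonal statistical learning (Foster and Syrgkanis, 2023). Balakrishnan et al. (2023) prove lower bounds for functional estimation when only the accuracy of a pilot estimate is known. Theorem 3 takes that viewpoint. Our concern is the repeated entry of one error into a long input window.

**Prediction with Short Contexts.** Sharan et al. (2018) show that if past and future share $I$ nats, then $\ell$ lags predict within $I/\ell$ of the optimum in log loss. Han et al. (2024) bound prediction risk by such a memory term plus a redundancy term. We use both chain-rule arguments. These results concern observations that the learner and the benchmark share, whereas our benchmark reads a series that the learner never sees. The new step in the upper bound pairs the information bound, lag by lag, with a second martingale controlled by the Lipschitz constant.

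**Constructions of Dependent Processes.** A recent preprint (arXiv:2612.21956) proves a lower bound for context truncation by publishing modular differences of independent symbols and occasionally revealing a symbol. Our process also hides a state behind such differences. It must in addition have an exactly i.i.d. visible part and offer a Lipschitz forecaster a gain at every scale simultaneously. We obtain these properties from a coalescing backward recursion and a standard random-coding argument. The small-support distribution we use follows Koller and Megiddo (1994).

## 3 Method

### 3.1 Setup and Overview

**Problem Formulation.** Let $O_t=(Y_t,Z_t)$, $t\in\mathbb Z$, be strictly stationary, with a scalar target $|Y_t|\le1$ and covariates $Z_t$. Let $\beta(i)$ be the total variation distance between the law of $(O_{-\infty:0},O_{i:\infty})$ and the product of its two marginals. A $B$-dependent process has $\beta(i)=0$ for $i>B$, and hence $\sum_{i\ge1}\beta(i)\le B$.

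An *instance* is such a process together with a fixed trend $\widehat m$ taking values in $[-1,1]$. With $m_\star(z)=\mathbb E[Y_t\mid Z_t=z]$, put

$$R_t=Y_t-m_\star(Z_t),\qquad \widehat R_t=Y_t-\widehat m(Z_t),\qquad \delta_1=\mathbb E(\widehat R_0-R_0)^2 .$$

Let $\mathcal F_{K,L}$ contain all maps $[-2,2]^L\to[-2,2]$ that are $K$-Lipschitz for the Euclidean norm. Define

$$\mathcal R_R(f)=\mathbb E\big(R_0-f(R_{-L:-1})\big)^2,\qquad \mathcal R_E(g)=\mathbb E\big(\widehat R_0-g(\widehat R_{-L:-1})\big)^2 .$$

The second quantity is the risk of the forecast $\widehat m(Z_0)+g(\widehat R_{-L:-1})$. As in Zhang et al., trained forecasters are evaluated on an independent copy of the process.

**The Propagation Gap.** For a prescribed second-stage class, (1) cannot be improved. Take $Y\equiv0$, $\widehat m\equiv-\sqrt\delta$, and the single forecaster $f(x)=-\frac12-KL^{-1/2}\sum_ix_i$, clipped to $[-2,2]$. Equality holds in (1) whenever $K\sqrt{L\delta}\le1$, although recentering would remove the loss. We therefore study the loss that no second stage can remove:

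$$\mathrm{Gap}_{K,L}=\inf_{g\text{ measurable}}\mathcal R_E(g)-\inf_{f\in\mathcal F_{K,L}}\mathcal R_R(f).$$

### 3.2 Stage II: Transfer and Aggregation

Fix a finite class $\Omega\subset\mathcal F_{K,L}$, bounds $B$ and $\delta$, a context $n\le L$, and a number of blocks $m$. Let $Q_t$ be $\widehat R_t$ rounded to the nearest point of $\sqrt\delta\,\mathbb Z\cap[-2,2]$.

A *table* $G$ assigns a forecast in $[-2,2]$ to each combination of $m$ rounded training blocks of length $n$ and one rounded context of length $n$. For each $f\in\Omega$, choose a table minimizing

$$\sup\Big\{\mathbb E\big(Q_0-G(Q^{(1)},\dots,Q^{(m)};Q_{-n:-1})\big)^2-\mathcal R_R(f)\Big\}. \tag{2}$$

The supremum is over instances with $\delta_1\le\delta$ and $\sum_{i\le n}\beta(i)\le B$. The $Q^{(j)}$ are independent copies of $Q_{0:n-1}$, independent of the evaluation path. This convex program does not involve the data.

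Inserting $m$ observed blocks into the table gives a forecaster $\widehat g_f$ with $n$ lags. A further $m$ blocks are used to combine $\{\widehat g_f:f\in\Omega\}$ by the progressive mixture rule. Call the result $\widehat g$.

### 3.3 A Hard Process

Fix positive integers $b,r$ and an even integer $k\ge8$, and put $q=br$. Partition $\mathbb Z_k$ into the pairs $\{2i,2i+1\}$. Write $\chi(u)=(-1)^u$, and let $u[v]$ be the member of $u$'s pair with sign $v$.

We use a random permutation of $\mathbb Z_k$ that sends any four distinct points to a uniformly random tuple of distinct points. These are at most $k^8$ linear conditions, all met by the uniform permutation. By Carathéodory's theorem they are met by a law supported on at most $k^8+1$ permutations.

**Hidden State and Public Symbol.** For every $t$, draw the following independently:

- $M_t=(M_t^1,\dots,M_t^r)$, uniform on $\mathbb Z_k^r$;
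- a uniform sign $\xi_t$ and a permutation $\pi_t$ with the law above;
- a tag $\nu_t$, uniform on a set of size $\lceil\delta^{-1/8}\rceil$;
- $\omega_t$, equal to $0$ with probability $\sqrt\delta$ and otherwise uniform on $\{\pm1,\pm2\}$.

Define

$$U_t=M_t^r,\qquad V_t=\chi(U_t),\qquad M_t^0=\pi_t(U_t[\xi_t]),\qquad D_t^i=M_{t+b}^i-M_t^{i-1}\quad(1\le i\le r).$$

The public symbol is $C_t=(V_t,D_t,\pi_t,\nu_t,\omega_t)$. The hidden state is $S_t=(M_t,\dots,M_{t+b-1})\in\mathbb Z_k^q$. At each step one hidden bit is revealed and replaced by a fresh bit, and the register holding it is scrambled.

**Target and Covariate.** Number the $N_0$ possible values of $(D_t,\pi_t,\nu_t)$ by $\iota_t\in\{0,\dots,N_0-1\}$. Put $\eta=1/(10N_0)$ and $\rho_t=\frac12+\eta(5\iota_t+2)$. For a sign-valued function $h$ chosen in Appendix B.3, set

$$Y_t=V_t(\rho_t+\eta\omega_t),\qquad Z_t=\begin{cases}V_t,&\omega_t=0,\\(-1)^{\omega_t}h(\nu_t,S_t),&\omega_t\ne0.\end{cases} \tag{3}$$

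The target encodes the public symbol. The oracle residual will equal $Y_t-\epsilon Z_t$ with $\epsilon\asymp\sqrt\delta$, so it also carries a faint check bit of the hidden state.

## 4 Theoretical Analysis

### 4.1 Setting

Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Assumption 1.** $K\ge1$, the numbers $B,L$ are positive integers, and $0<\delta\le\delta_0(KB)^{-100}$ for a sufficiently small absolute constant $\delta_0$.

The assumption does not restrict $L$. Define

$$\Lambda=\log(1/\delta),\qquad \Gamma=B\Lambda,\qquad L_{\rm eff}=\Gamma\log\Big(1+\frac{\min\{L,1/\delta\}}{\Gamma}\Big).$$

Let $\mathcal P(B,\delta)$ be the set of instances with $\sum_{i\ge1}\beta(i)\le B$ and $\delta_1\le\delta$.

### 4.2 Sharp Propagation of Trend Error

**Theorem 1 (Effective context length).** *Under Assumption 1,*

$$\sup_{\mathcal P(B,\delta)}\mathrm{Gap}_{K,L}\asymp K\sqrt{\delta L_{\rm eff}} .$$

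*The lower bound is attained by a $B$-dependent instance with an i.i.d. target and $\widehat m=0$.*

There are three regimes.

| Context length | Order of the worst-case gap |
|---|---|
| $L\le\Gamma$ | $K\sqrt{L\delta}$ |
| $\Gamma\le L\le1/\delta$ | $K\sqrt{\delta\,\Gamma\log(1+L/\Gamma)}$ |
| $L\ge1/\delta$ | $K\sqrt{B\delta}\,\log(1/\delta)$ |

In the first regime, no choice of second stage improves the order given by (1). In the third, (1) gives no information, while the true gap is within a logarithm of $\sqrt\delta$ for fixed $K$ and $B$.

The logarithm has a simple source. In the process (3), the hidden state $jq$ steps ago and the later public symbols predict $V_0$ with correlation at least of order $j^{-1/2}$. Changing that state while keeping the public symbols alters a constant fraction of $jq$ check bits. A Lipschitz forecaster can therefore weight this prediction by $K\sqrt{\delta jq}$. The product does not depend on $j$, and the gains from geometrically spaced values of $j$ add up. Appendices A and B prove the two bounds.

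### 4.3 End-to-End Guarantee

Let Stage I be any procedure that fits $\widehat m$ on an initial segment of the data. Stage II receives the fitted residuals on $2m$ later, prespecified blocks of length $n+1$. Each block starts at least $d$ steps after the end of the preceding block or segment.

**Theorem 2 (End-to-end risk).** *Under Assumption 1, let $\Omega\subset\mathcal F_{K,L}$ be finite and $n=\min\{L,\lceil\sqrt{B/\delta}/K\rceil\}$. For every process with $\sum_i\beta(i)\le B$, the rule of Section 3.2 satisfies*

$$\mathbb E\,\mathcal R_E(\widehat g)-\min_{f\in\Omega}\mathcal R_R(f)\lesssim K\sqrt{\delta L_{\rm eff}}+\frac{\log|\Omega|}{m}+\frac{L\log(L/\delta)}{nm}+m\beta(d)+\mathbb P(\delta_1>\delta).$$

Finite classes include the finite-precision LoRA classes of Zhang et al., and their Stage-I inequality can be used to bound the last term. The rule uses $n$ lags, which may be far fewer than $L$. The term $\log|\Omega|/m$ is the standard cost of aggregation.

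The first term cannot be reduced by more data, a longer context, or a different architecture.

**Theorem 3 (Lower bound for all procedures).** *Under Assumption 1 there is $f\in\mathcal F_{K,L}$ with the following property. Fix any $T$. Let a possibly randomized procedure forecast $Y_0$ from $Y_{-T:-1}$, $Z_{-T:0}$ and an independent training trajectory of length $T$. Then there is a $B$-dependent process with $\mathbb E\,m_\star(Z_0)^2\le\delta$ on which*

$$\mathbb E(Y_0-\widehat Y_0)^2-\mathcal R_R(f)\gtrsim K\sqrt{\delta L_{\rm eff}} .$$

The procedure may know both $f$ and a trend with error at most $\delta$, namely zero.

### 4.4 Slow Mixing

**Theorem 4 (Non-summable coefficients).** *Fix $0<\gamma<1$. Let $\Delta_\gamma(\delta)$ be the supremum of $\mathrm{Gap}_{1,L}$ over all $L$ and all instances with $\delta_1\le\delta$ and $\beta(i)\le i^{-\gamma}$ for $i\ge1$. There are $c_\gamma,C_\gamma>0$ such that, for all sufficiently small $\delta$,*

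$$c_\gamma\,\delta^{\gamma/(1+\gamma)}\le\Delta_\gamma(\delta)\le C_\gamma\,\delta^{\gamma/(1+\gamma)}\log(1/\delta).$$

Every polynomial mixing rate thus gives a bound free of $L$. The exponent of $\delta$ is $1/2$ when $\gamma>1$, by Theorem 1, and is strictly smaller when $\gamma<1$. The proof is in Appendix C.

## 5 Discussion and Conclusion

Under summable mixing and small trend error, the unavoidable cost of residualization is obtained by replacing $L$ with $L_{\rm eff}$ in Hopformer's propagation term. Any further cost in (1) comes from restricting the second stage.

Our upper bounds concern one series and one-step forecasts. The lower bound in Theorem 1 extends to any panel size and horizon, by copying the series and letting the benchmark predict zero at later leads. The rule in Section 3.2 needs $K$, $B$ and $\delta$, and it solves an exponentially large program. We do not know whether an efficient or $K$-Lipschitz second stage attains the same order.

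The hard processes have covariates that are informative about future targets, as Hopformer's assumptions allow. We have not determined the sharp order when the covariate process is independent of the residual process. The exponent $100$ is not optimized, and a logarithmic gap remains in Theorem 4.

## References

- S. Balakrishnan, E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- K. Fan (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.
- D. J. Foster and V. Syrgkanis (2023). Orthogonal statistical learning. *Ann. Statist.* 51.
- Y. Han, T. Jiang and Y. Wu (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
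- A. Juditsky, P. Rigollet and A. B. Tsybakov (2008). Learning by mirror averaging. *Ann. Statist.* 36.
- D. Koller and N. Megiddo (1994). Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.* 7.
- E. J. McShane (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- V. Sharan, S. Kakade, P. Liang and G. Valiant (2018). Prediction with a short memory. *STOC*. arXiv:1612.02526.
- *Short-Context Prediction in Continuous-State Dynamical Systems* (2026). arXiv:2612.21956.
- B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.
- W. Zhang, C. Lee, Q. Lin, W. Li, H. Liu and K. Zhang (2026). Hopformer: Homogeneity-Pursuit Transformer for time series forecasting. arXiv:2607.22299.

## Appendix A: Upper Bounds

### A.1 Standard Facts

Write $\mathrm H$ for entropy, $\mathrm I$ for mutual information and $\|\cdot\|$ for the $L^2$ norm. We use the following published results.

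**(F1)** For a family $\{\varphi_\theta\}$ of continuous convex functions on a compact convex subset of a Euclidean space, $\min_x\sup_\theta\varphi_\theta(x)=\sup_\Pi\min_x\int\varphi_\theta(x)\,d\Pi(\theta)$. Here $\Pi$ ranges over finitely supported priors (Fan, 1953).

**(F2)** Given $m$ i.i.d. examples and $N$ predictors, with responses and predictions in $[-2,2]$, the progressive mixture rule has expected squared-loss risk within $O(\log N/m)$ of the best predictor (Juditsky et al., 2008).

**(F3)** In Section 4.3, the joint law of the Stage-I output and the $2m$ raw blocks is within $2m\beta(d)$ in total variation of the product of their marginals (Yu, 1994).

**(F4)** A real $K$-Lipschitz function on a subset of a metric space has a $K$-Lipschitz extension (McShane, 1934). Clipping the extension preserves any bound on its absolute value.

**(F5)** A $\mathrm{Binomial}(\ell,\frac12)$ variable is below $\ell/4$ with probability at most $e^{-\ell/8}$. A convex function of a sample sum has no larger mean without replacement than with replacement (Hoeffding, 1963).

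Assumption 1 gives $K,B\le\delta^{-1/100}$ and $\Gamma\le\delta^{-1/50}$. Hence, for every $\ell\in[\delta^{-1/25}/2,\,1/\delta]$,

$$\log(1+\ell/\Gamma)\asymp\Lambda,\qquad \Gamma\log\big(1+\min\{L,\ell\}/\Gamma\big)\asymp L_{\rm eff}. \tag{4}$$

### A.2 Transfer of One Forecaster

**Proposition 1.** *Let $K,B\ge1$ be real, $0<\delta\le1/e$, $1\le n\le\min\{L,1/\delta\}$ and $f\in\mathcal F_{K,L}$. Put $\Gamma=B\log(1/\delta)$ and $\kappa=L\log(L/\delta)/(nm)$. For every instance with $\delta_1\le\delta$ and $\sum_{i\le n}\beta(i)\le B$, the forecaster $\widehat g_f$ trained on $m$ independent blocks satisfies*

$$\mathbb E\,\mathcal R_E(\widehat g_f)-\mathcal R_R(f)\lesssim K\sqrt{\delta(\Gamma+n\kappa)\log(1+n/\Gamma)}+\mathbf 1\{n<L\}\Big(\frac\Gamma n+\kappa\Big).$$

*Proof. Step 1 (rounding and minimax reduction).* The variable $Q_t$ takes values in a set of size $a\le5/\sqrt\delta$. Let $X_t$ be $R_t$ rounded to $\sqrt{\delta/L}\,\mathbb Z\cap[-2,2]$, and put $F=f(X_{-L:-1})$. Then

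$$|Q_t-\widehat R_t|\le\sqrt\delta,\quad \|Q_t-R_t\|\le2\sqrt\delta,\quad \|Q_t-X_t\|\le3\sqrt\delta,\quad |F-f(R_{-L:-1})|\le K\sqrt\delta .$$

All these variables lie in $[-2,2]$. Replacing the target by $Q_0$ and the benchmark forecast by $F$ therefore changes the risks by $O(K\sqrt\delta)$. This is absorbed in the claimed bound, because $\Gamma\log(1+n/\Gamma)\ge\log2$.

By (F1) applied to (2), it suffices to bound $\mathbb E(Q_0-g)^2-\mathbb E(Q_0-F)^2$ when the instance is drawn from a finitely supported prior. The table producing the forecast $g$ may depend on that prior. All expectations below include the draw of the instance. Conditional on any set of training blocks, the evaluation path is a mixture of stationary processes and so is stationary.

*Step 2 (information across a cut).* Put $W_\ell=(Q_t,X_t)_{-L-\ell\le t<-\ell}$ and $W=W_0$. The chain rule gives

$$\sum_{j=1}^m\mathrm I\big(Q^{(j)};W\mid Q^{(1)},\dots,Q^{(j-1)}\big)\le\mathrm H(W)\lesssim L\log(L/\delta).$$

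Choose $j$ with the smallest summand. Write $\mathcal D=(Q^{(1)},\dots,Q^{(j-1)})$ and $Q'_{0:n-1}=Q^{(j)}$. Then $\mathrm I(Q'_{0:n-1};W\mid\mathcal D)\lesssim n\kappa$.

Let $\bar\beta$ be the prior mean of $\beta$. For $0\le i<n$, the laws of $(Q_{i:n-1},W,\mathcal D)$ and $(Q'_{i:n-1},W,\mathcal D)$ are within $\bar\beta(i+1)$ in total variation. This follows by conditioning on the instance.

Let $p$ be the conditional mass function of $Q_i$ given $(Q_{i+1:n-1},W,\mathcal D)$, chosen arbitrarily on null conditions. The mass function $\tilde p=(np+1/a)/(n+1)$ satisfies

$$0\le-\log\tilde p\le\log(a(n+1)),\qquad -\log\tilde p\le-\log p+1/n.$$

Cross-entropy is at least entropy. Comparing the means of $-\log\tilde p$ under the two laws therefore yields

$$\mathrm H(Q_i'\mid Q'_{i+1:n-1},W,\mathcal D)\le\mathrm H(Q_i\mid Q_{i+1:n-1},W,\mathcal D)+\frac1n+\bar\beta(i+1)\log(a(n+1)).$$

Sum over $i$. The pairs $(Q_{0:n-1},\mathcal D)$ and $(Q'_{0:n-1},\mathcal D)$ have the same law, and $\log(a(n+1))\lesssim\log(1/\delta)$. Thus

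$$\mathrm I(Q_{0:n-1};W\mid\mathcal D)\lesssim\Gamma+n\kappa. \tag{5}$$

*Step 3 (the martingale of the target).* For $0\le\ell\le n$, define decreasing $\sigma$-fields and forecasts by

$$\mathcal G_\ell=\sigma(\mathcal D,Q_{-L:-1},X_{-L:-\ell-1}),\qquad g_\ell=\mathbb E[Q_0\mid\mathcal G_\ell],\qquad g=\mathbb E[Q_0\mid\mathcal D,Q_{-n:-1}].$$

The forecast $g$ is given by a table. For $\ell<n$,

$$\sigma(\mathcal D,Q_{-\ell:-1})\subset\sigma(\mathcal D,Q_{-n:-1})\subset\mathcal G_\ell\subset\sigma(\mathcal D,Q_{-\ell:-1},W_\ell).$$

Orthogonality of conditional expectations, Pinsker's inequality and stationarity give

$$\|g_\ell-g\|^2\le8\,\mathrm I(Q_0;W_\ell\mid\mathcal D,Q_{-\ell:-1})=8\,\mathrm I(Q_\ell;W\mid\mathcal D,Q_{0:\ell-1}).$$

With $u_i=\|g_{i-1}-g_i\|$, the left side equals $\sum_{i=\ell+1}^nu_i^2+\|g_n-g\|^2$. Sum over $0\le\ell<n$ and apply the chain rule and (5). Since also $\sum_iu_i^2\le4$, we obtain

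$$\sum_{\ell=1}^n(\ell+\Gamma)u_\ell^2+n\|g_n-g\|^2\lesssim\Gamma+n\kappa. \tag{6}$$

*Step 4 (the martingale of the benchmark).* Put $F_\ell=\mathbb E[F\mid\mathcal G_\ell]$ and $v_\ell=\|F_{\ell-1}-F_\ell\|$, so that $F_0=F$. The variable $f(X_{-L:-\ell-1},Q_{-\ell:-1})$ is $\mathcal G_\ell$-measurable. Hence

$$\sum_{i\le\ell}v_i^2=\|F-F_\ell\|^2\le\|F-f(X_{-L:-\ell-1},Q_{-\ell:-1})\|^2\le9K^2\delta\ell.$$

Summation by parts against decreasing weights gives

$$\sum_{\ell=1}^n\frac{v_\ell^2}{\ell+\Gamma}\le9K^2\delta\sum_{\ell=1}^n\frac1{\ell+\Gamma}\le9K^2\delta\log(1+n/\Gamma). \tag{7}$$

*Step 5 (pairing the martingales).* Expanding the square and using orthogonality of increments,

$$\mathbb E(Q_0-g_n)^2-\mathbb E(Q_0-F)^2\le2\,\mathbb E[(Q_0-g_n)(F-g_n)]=2\,\mathbb E[(g_0-g_n)F]\le2\sum_{\ell=1}^nu_\ell v_\ell .$$

By Cauchy–Schwarz, (6) and (7), this is at most a constant times the first term of the proposition. Finally,

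$$\mathbb E(Q_0-g)^2=\mathbb E(Q_0-g_n)^2+\|g_n-g\|^2.$$

The last term vanishes if $n=L$ and is $O(\Gamma/n+\kappa)$ by (6) otherwise. ∎

### A.3 Proofs of Theorem 2 and the Upper Bound in Theorem 1

Take $n$ as in Theorem 2 and put $\lambda=\log(1+n/\Gamma)$. We have $\delta^{-0.49}\le\lceil\sqrt{B/\delta}/K\rceil\le1/\delta$. By (4), $\Gamma\lambda\asymp L_{\rm eff}$ and $\lambda\lesssim\Lambda$. Therefore

$$K\sqrt{\delta n\kappa\lambda}\le\kappa+K^2\delta n\lambda\lesssim\kappa+K\sqrt{B\delta}\,\lambda\lesssim\kappa+K\sqrt{\delta\Gamma\lambda}.$$

If $n<L$, then $\lambda\asymp\Lambda$ and $\Gamma/n\le K\sqrt{B\delta}\,\Lambda\asymp K\sqrt{\delta L_{\rm eff}}$. Proposition 1 now gives

$$\mathbb E\,\mathcal R_E(\widehat g_f)-\mathcal R_R(f)\lesssim K\sqrt{\delta L_{\rm eff}}+\kappa. \tag{8}$$

Since $\inf_g\mathcal R_E(g)\le\mathbb E\,\mathcal R_E(\widehat g_f)$, letting $m\to\infty$ proves the upper bound in Theorem 1.

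For Theorem 2, all risks are at most $16$. By (F3), at a cost of $32m\beta(d)$ we may take the raw blocks to be independent of each other and of Stage I. Condition on $\widehat m$. If $\delta_1\le\delta$, apply (8) to the first $m$ blocks and the best $f\in\Omega$. Then apply (F2), conditionally on those blocks, to the other $m$ blocks. The event $\delta_1>\delta$ contributes at most $16\,\mathbb P(\delta_1>\delta)$. ∎

## Appendix B: Lower Bounds under Finite Dependence

Put $L_1=\min\{L,\lfloor\delta^{-1/25}\rfloor\}$. Fix a large absolute constant $k_0$, and then take $\delta_0$ small enough. In Appendices B.1–B.3 we consider the process (3) with

$$b\le B,\qquad k\ge k_0,\qquad qk\le L_1,\qquad k^{9r}\le\delta^{-1/8}. \tag{9}$$

Then $N_0\le4\delta^{-1/4}$. Distinct values of $C_t$ give values of $Y_t\in[-1,1]$ at distance at least $\eta\ge\delta^{1/4}/40$.

### B.1 Structure of the Process

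**Lemma 1.**

*(a) The process $(Y_t,Z_t)$ is stationary and $b$-dependent. The state $S_t$ is a fixed function of $(C_t,S_{t+1})$.*

*(b) For $s<t$, the variables $C_s,\dots,C_{t-1},S_t$ are independent. The five components of $C_t$ are independent, and $V_t$ and $D_t$ are uniform. In particular, $Y$ is i.i.d. with mean zero.*

*(c) $(D_0,\pi_0,\nu_0,\omega_0)$ is independent of $(C_{-\infty:-1},S_0)$.*

*(d) $m_\star(z)=\epsilon z$, where $\epsilon=\sqrt\delta\,\mathbb E\rho_0\in[\sqrt\delta/2,\sqrt\delta]$.*

*Proof.* The pair $(Y_t,Z_t)$ is a fixed function of the draws at times $t,\dots,t+b$. Given $\pi_t$, the map

$$(M_t,\xi_t,M_{t+b})\mapsto(V_t,D_t,M_{t+b})$$

is a bijection between sets of size $2k^{2r}$. To invert it, compute $M_t^{i-1}=M_{t+b}^i-D_t^i$ and $w=\pi_t^{-1}(M_t^0)$. Then $U_t=w[V_t]$ and $\xi_t=\chi(w)$. This proves (a).

For (b), induct on $t$, starting from $t=s$. Suppose that the uniform state $S_t$ is independent of $C_{s:t-1}$. The draws $(M_{t+b},\xi_t,\pi_t,\nu_t,\omega_t)$ are independent of $(C_{s:t-1},S_t)$. By the bijection, $(V_t,D_t,S_{t+1})$ is uniform conditional on $(C_{s:t-1},\pi_t,\nu_t,\omega_t)$. This completes the induction.

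For (c), the draws $(M_b,\xi_0,\pi_0,\nu_0,\omega_0)$ are independent of $(C_{-\infty:-1},S_0)$. Moreover, $M_b$ makes $D_0$ uniform given all the other variables listed.

For (d), $\omega_t$ is independent of $(V_t,\rho_t,\nu_t,S_t)$, and

$$\mathbb E[(-1)^{\omega_t}\mathbf 1\{\omega_t\ne0\}]=\mathbb E[\omega_t(-1)^{\omega_t}]=0.$$

Hence $\mathbb EZ_t=0$ and $\mathbb E[Y_tZ_t]=\sqrt\delta\,\mathbb E\rho_t$. Since $Z_t$ is a sign and $\mathbb EY_t=0$, the claim follows. ∎

### B.2 An Old State Predicts the Next Sign

**Lemma 2.** *For each integer $1\le j\le k/8$ there is a sign-valued function $\psi_j$ of $(U_{-jq},C_{-jq:-1})$ with*

$$\mathbb E[V_0\psi_j]\ge\frac1{20\sqrt j}.$$

*Proof. Step 1 (backward maps).* The sum $A_t=\sum_{i=1}^rD^i_{t+(i-1)b}$ telescopes to $U_{t+q}-M_t^0$. Hence

$$U_t=\phi_t(U_{t+q}),\qquad \phi_t(u):=\big(\pi_t^{-1}(u-A_t)\big)[V_t].$$

The maps $\phi_{-q},\phi_{-2q},\dots,\phi_{-jq}$ use disjoint coordinates of $C_{-jq:-1}$. By Lemma 1(b), they are independent of each other and of $U_0$. Put

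$$\mathcal K=\{u\in\mathbb Z_k:\phi_{-jq}\circ\dots\circ\phi_{-q}(u)=U_{-jq}\},\qquad \Sigma=\sum_{u\in\mathcal K}\chi(u).$$

Given $(U_{-jq},C_{-jq:-1})$, the variable $U_0$ is uniform on $\mathcal K$. Taking $\psi_j=\operatorname{sign}\Sigma$, with $\operatorname{sign}0=1$, gives $\mathbb E[V_0\psi_j]=\mathbb E\big[|\Sigma|/|\mathcal K|\big]$.

*Step 2 (size of the class).* One map merges two given distinct points exactly when its inverse permutation sends their shifts to one pair. This has probability $1/(k-1)$. A union bound over the $j$ maps gives $\mathbb E|\mathcal K|\le1+j$. Thus $\mathbb P(|\mathcal K|\le4j)\ge\frac12$.

*Step 3 (imbalance of the class).* The variable $w=\pi_{-q}^{-1}(U_0-A_{-q})$ is uniform and independent of $C_{-jq:-1}$. The set $\mathcal K'=\pi_{-q}^{-1}(\mathcal K-A_{-q})$ is determined by $w$, $V_{-q}$ and $\phi_{-2q},\dots,\phi_{-jq}$. It is therefore independent of $(\pi_{-q},A_{-q})$.

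Condition on $A_{-q}$ and on $\mathcal K'$, of size $x\le4j\le k/2$. Then $\Sigma$ has the first four moments of a sum of $x$ draws without replacement from $k$ balanced signs. Using (F5) for the fourth moment,

$$\mathbb E\Sigma^2=\frac{x(k-x)}{k-1}\ge\frac x2,\qquad \mathbb E\Sigma^4\le3x^2 .$$

Hölder's inequality gives $\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge\sqrt x/5$. The conditional mean of $|\Sigma|/x$ is thus at least $1/(10\sqrt j)$. Combine this with Step 2. ∎

### B.3 One Lipschitz Forecaster for All Scales

**Lemma 3.** *There are a function $h$ and a forecaster $f\in\mathcal F_{K,L}$ such that*

$$\mathbb EY_0^2-\mathcal R_R(f)\gtrsim K\sqrt{\delta q}\,\log k.$$

*Proof. Step 1 (choice of $h$).* Let $\mathcal J$ be the set of powers of $4$ in $[40\log k,\,k/8]$. Then $|\mathcal J|\asymp\log k$.

By Lemma 1(a), a value $\mathbf c$ of $C_{-L_1:-1}$ and a value $s$ of $S_0$ determine the states $S_t(\mathbf c,s)$ for $-L_1\le t<0$. They also determine the covariates $Z_t(\mathbf c,s)$ and the oracle residuals on this window. Call $\mathbf c$ *good* if, for all $j\in\mathcal J$ and all $s,s'$,

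$$S_{-jq}(\mathbf c,s)\ne S_{-jq}(\mathbf c,s')\ \Longrightarrow\ \#\{t:Z_t(\mathbf c,s)\ne Z_t(\mathbf c,s')\}\ge jq/4 .$$

Choose $h$ uniformly at random. This does not affect the law of $(C,S)$. Suppose that $\mathbf c$ has distinct tags and no $\omega_t=0$. Two state paths that differ at time $-jq$ differ at every later time, because the recursion runs backward. Their number of covariate disagreements on $[-jq,-1]$ is then $\mathrm{Binomial}(jq,\frac12)$. By (F5) and a union bound,

$$\mathbb P(C_{-L_1:-1}\text{ is not good})\le L_1^2\delta^{1/8}+L_1\sqrt\delta+|\mathcal J|\,k^{2q}k^{-5q}\le\frac3k\le\frac1{40\sqrt k}. \tag{10}$$

Here we used $k_0\le k\le L_1\le\delta^{-1/25}$. Fix an $h$ for which the probability is at most $1/(40\sqrt k)$.

*Step 2 (Lipschitz property).* On the residual window determined by $(\mathbf c,s)$, define

$$f=\frac{K\epsilon}4\,\mathbf 1\{\mathbf c\text{ good}\}\sum_{j\in\mathcal J}\sqrt{jq}\,\psi_j .$$

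Successive weights double, so $|f|\le K\epsilon\sqrt{L_1}/2\le1$. Compare two pairs $(\mathbf c,s)$ and $(\mathbf c',s')$.

If $\mathbf c\ne\mathbf c'$, the windows are at distance at least $\eta-2\epsilon\ge\epsilon\sqrt{L_1}$. The values of $f$ differ by at most $K\epsilon\sqrt{L_1}$.

If $\mathbf c=\mathbf c'$ and the values of $f$ differ, then $\mathbf c$ is good. Let $j$ be the largest element of $\mathcal J$ for which the states at time $-jq$ differ. All terms of $f$ with larger index agree, so the values differ by at most $K\epsilon\sqrt{jq}$. The windows are at distance at least $2\epsilon\sqrt{jq/4}=\epsilon\sqrt{jq}$.

Hence $f$ is a well-defined $K$-Lipschitz function of the residual window. Extend it by (F4), ignoring lags beyond $L_1$.

*Step 3 (gain).* On the process, $(V_0,f)$ is a function of $(C_{-L_1:-1},S_0)$. Lemma 1(c), Lemma 2 and (10) give

$$\mathbb E[Y_0f]=\mathbb E\rho_0\cdot\mathbb E[V_0f]\ge\frac{K\epsilon}8\sum_{j\in\mathcal J}\sqrt{jq}\Big(\frac1{20\sqrt j}-\frac1{40\sqrt k}\Big)\ge\frac{K\epsilon\sqrt q\,|\mathcal J|}{320}.$$

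Since $R_0=Y_0-\epsilon Z_0$ and $\mathbb ER_0^2\le\mathbb EY_0^2$,

$$\mathbb EY_0^2-\mathcal R_R(f)\ge2\,\mathbb E[Y_0f]-2\epsilon\sup|f|-\sup|f|^2. \tag{11}$$

The last two terms total at most $2K^2\delta L_1\le2K\sqrt\delta\cdot\delta^{0.45}$. For small $\delta_0$ this is less than half of the first term. ∎

### B.4 Proof of the Lower Bound in Theorem 1

Put $x=L_1/\Gamma$, so that $L_{\rm eff}\asymp\Gamma\log(1+x)$ by (4). Set

$$k=2\lceil k_0(1+x)^{1/4}\rceil,\qquad r_0=\Big\lfloor\frac{\Lambda}{72\log k}\Big\rfloor,\qquad q_0=\lfloor L_1/k\rfloor .$$

Since $\log k\le\Lambda/100+O(1)$, we have $r_0\ge1$.

*Case $q_0\ge1$.* Take $b=\min\{B,q_0\}$ and $r=\min\{r_0,\lfloor q_0/b\rfloor\}$. Then (9) holds, and $q\ge\frac12\min\{Br_0,q_0\}$. Using $\log(1+x)\le x/\sqrt{1+x}$,

$$q\log^2k\gtrsim\min\Big\{\Gamma\log k,\ \frac{L_1}k\Big\}\gtrsim\Gamma\min\Big\{\log(1+x),\ \frac{x}{(1+x)^{1/4}}\Big\}\gtrsim L_{\rm eff}.$$

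Lemma 3 yields

$$\mathbb EY_0^2-\mathcal R_R(f)\gtrsim K\sqrt{\delta L_{\rm eff}}. \tag{12}$$

*Case $q_0=0$.* Now $L_1<4k_0(1+L_1)^{1/4}$, so $L_{\rm eff}\lesssim L_1\lesssim1$. We use a simpler process. Let $Y_t$ be i.i.d. uniform signs. Independently at each time, set $Z_t=Y_t$ with probability $\epsilon=\sqrt\delta$, and $Z_t=Y_{t+1}$ otherwise.

This process is one-dependent, and $m_\star(z)=\epsilon z$. The forecast $f=K\epsilon Z_{-1}$ is a $K$-Lipschitz function of $R_{-1}=Y_{-1}-\epsilon Z_{-1}$. It has $\mathbb E[Y_0f]=K\epsilon(1-\epsilon)$, so (11) again gives (12).

In both cases take $\widehat m=0$. Then $\delta_1=\epsilon^2\le\delta$, and $\widehat R=Y$ is i.i.d. with mean zero. Thus $\inf_g\mathcal R_E(g)=\mathbb EY_0^2$, and (12) proves the claim. ∎

### B.5 Proof of Theorem 3

Take the process and the forecaster $f$ from Appendix B.4. Let $\sigma:\{1,\dots,2N\}\to\{\pm1\}$ take each value $N$ times. Replace $Z_t$ by a uniform element $\widetilde Z_t$ of $\sigma^{-1}(Z_t)$, using independent randomness at each time. For every $\sigma$, the new process is stationary and $B$-dependent, with conditional mean $\epsilon\sigma(\cdot)$. The oracle residuals and $\mathcal R_R(f)$ are unchanged.

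Draw $\sigma$ uniformly. The procedure sees $2T+1$ covariates. Conditional on the original training and evaluation processes, these are distinct with probability at least $1-(2T+1)^2/N$. Given that they are distinct, symmetry makes them a uniform tuple of distinct elements.

At a cost of $(2T+1)^2/N$ in total variation, we may therefore replace the covariates by an independent uniform tuple of distinct elements. The forecast is then independent of $Y_0$, because $Y$ is i.i.d. Clipping the forecast to $[-1,1]$ does not increase its risk, so the risk averaged over $\sigma$ is at least

$$\mathbb EY_0^2-4(2T+1)^2/N.$$

Some $\sigma$ has at least this risk. Take $N$ large and apply (12). ∎

## Appendix C: Proof of Theorem 4

*Step 1 (upper bound).* Apply Proposition 1 with $K=1$,

$$n=\min\{L,\lfloor\delta^{-1/(1+\gamma)}\rfloor\},\qquad B=\frac{n^{1-\gamma}}{1-\gamma},$$

and let $m\to\infty$. Up to a constant depending on $\gamma$, the gap is at most

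$$\Lambda\sqrt{\delta n^{1-\gamma}}+\mathbf 1\{n<L\}\Lambda n^{-\gamma}\lesssim\Lambda\,\delta^{\gamma/(1+\gamma)} .$$

*Step 2 (construction).* Put $\ell=\lceil\delta^{-1/(1+\gamma)}\rceil$, $L=21\ell$ and $p=\ell^{-1-\gamma}/3000$.

Choose a code $e:\{\pm1\}^\ell\to\{\pm1\}^{20\ell}$ of minimum Hamming distance at least $5\ell$, in which each coordinate is a nonempty product of inputs. Such a code exists. By (F5), uniformly random products fail the distance requirement with probability at most $2^\ell\exp(-20\ell/8)<1$. Replacing an empty product by a nonempty one cannot decrease any distance.

Draw independent uniform signs $V_t$. Independently, *mark* each time with probability $p$ and *flag* it with probability $\ell^{-1/2}$. Set $Y_t=V_t/2$ at marked times and $Y_t=V_t$ otherwise. If $s$ is the last mark strictly before $t$, put

$$Z_t=\begin{cases}0,&t-s>20\ell,\\ V_t,&t-s\le20\ell\text{ and }t\text{ is flagged},\\ e_{t-s}(V_{s+20\ell+1:s+21\ell}),&\text{otherwise.}\end{cases}$$

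The target is i.i.d. with mean zero. A code symbol at time $t$ is a uniform sign independent of $Y_t$. Hence $m_\star(z)=\epsilon z$ with $\epsilon=\ell^{-1/2}(1-p/2)$. For $\widehat m=0$, we get $\delta_1\le20\ell p\,\epsilon^2\le\delta$.

*Step 3 (mixing).* The snapshot at time $t$ depends only on draws in $[t-20\ell,t+21\ell]$. Thus $\beta(i)=0$ for $i>41\ell$.

Deleting all marks in $(-21\ell,0]$ makes $O_{-\infty:0}$ and $O_{1:\infty}$ independent. The deletion changes the process with probability at most $21\ell p$. Comparing the joint laws and the two marginals gives

$$\beta(1)\le63\ell p\le(41\ell)^{-\gamma}.$$

Since $\beta$ is nonincreasing, $\beta(i)\le i^{-\gamma}$ for every $i$.

*Step 4 (forecaster).* For large $\ell$, the oracle residual window determines $(Y,Z)$ on that window. Call the window *active* if its last mark $s$ lies in $[-21\ell,-20\ell)$. In that case $V_0$ is one of the encoded signs, and $Z_0=0$.

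Set $f=0$ on inactive windows. On active windows for which $Z_{s+1:s+20\ell}$ is within Hamming distance $\ell$ of a codeword, let $f$ be $1/8$ times the decoded value of $V_0$.

Two of these windows with different targets are at distance at least $\frac12-2\epsilon\ge\frac14$. Two with equal targets and different values of $f$ are at distance at least $2\epsilon\sqrt{3\ell}\ge1$. By (F4), $f$ extends to a member of $\mathcal F_{1,L}$ with $|f|\le\frac18$.

*Step 5 (gain).* A window is active with probability at least $\ell p(1-21\ell p)\ge\ell p/2$. Given that it is active, Markov's inequality shows that more than $\ell$ code positions are flagged with probability at most $20\ell^{-1/2}$. Otherwise decoding is correct.

The improvement $2R_0f-f^2$ is at least $\frac18-\frac1{64}$ after correct decoding. It is at least $-1$ on the other active windows and is zero on inactive ones. For large $\ell$, therefore,

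$$\mathrm{Gap}_{1,L}\ge\mathbb EY_0^2-\mathcal R_R(f)\ge\mathbb E[2R_0f-f^2]\gtrsim\ell p\gtrsim\delta^{\gamma/(1+\gamma)} .\qquad∎$$
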